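# Reaching User-Specified Information Thresholds within a Constant Factor of Minimum Time for Robot Teams with Power-Law Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a team of identical robots can raise the information matrix of every landmark above a user-specified threshold. The landmarks are static, and the robots move at bounded speed in obstacle-free space of fixed dimension. Sensor precision decays with distance like a power law and may be arbitrarily worse in range than in bearing. Given landmark estimates accurate to one step length, we compute a plan that meets every threshold within a constant factor of the minimum time. The constant depends only on the dimension and the decay law. It does not depend on the numbers of robots and landmarks, the thresholds, or the eccentricity of the sensor, and bearing-only sensors are included. The computation is polynomial in the input size and the optimal duration. For Gaussian measurements whose range precision decays no faster than inverse distance, as in the model of Freundlich, Lee, and Zavlanos, no initial estimates are needed. A closed-loop policy then meets the thresholds of all but an expected fraction $\delta$ of the landmarks within $O(\log(2/\delta))$ times the optimal duration for known positions, with a constant that also depends on the range precision.

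## I. Introduction

In this paper, we ask how long a team of mobile sensors needs to localize many landmarks, each to its own tolerance. The setting is that of Freundlich, Lee, and Zavlanos [1]. Every measurement adds a matrix to the information held about a landmark. This matrix shrinks with distance and is weakest along the line of sight. The mission ends when a Linear Matrix Inequality (LMI) holds for every landmark. The distributed method of [1] converges to the best next step for a linearized model, and it is repeated until the thresholds are met. The duration of the mission is examined there only by simulation.

Three features make this duration hard to control. One measurement serves all landmarks, at rates that span many scales. A robot can trade travel for waiting, since a long look from far away may replace a short look from nearby. Finally, the minimum eigenvalue rewards parallax, so the value of a viewpoint depends on which others are used. Such criteria are not submodular in general [2].

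For submodular objectives, informative path planning admits logarithmic or polylogarithmic approximation ratios [3]–[5]. With arbitrary information functions on a graph, the problem contains group Steiner tree, which is hard to approximate within a nearly log-squared factor [6]. A constant ratio must therefore use the geometry of the sensor. Sampling-based planners are asymptotically optimal [7], and convex relaxations give bounds for individual instances [8], but neither comes with a worst-case ratio at polynomial cost.

Closest to our problem are geometric results on bearing sensors. Vander Hook, Tokekar, and Isler [9] treat a single target. Bayram, Vander Hook, and Isler [10] give a constant-factor tour for one robot and targets in prescribed regions; the related placement problem is treated in [11]. In [10], uncertainty is determined by a pair of bearings, all targets share one tolerance, and that tolerance is exceeded by a constant factor. Constant ratios are also known for learning a Gaussian field to a uniform tolerance [12] and for tours that need only touch given disks [13]. These results do not cover information matrices that accumulate along the trajectories of a team, with a separate threshold for each landmark.

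Our method uses several known ideas. The relaxation extends convex sensor selection [14] by inequalities in the spirit of knapsack covers [15]. Its rounding begins with filtering [16], as used for connected facility location [17], and a moat-packing bound [18]. We also use Whitney decompositions [19], systematic sampling [20], and tour splitting [21]. Charging the turns of a curve at all scales to its length is inspired by Jones [22].

**Contributions:** For static landmarks in obstacle-free space of fixed dimension, and for a class of decay laws that includes all power laws $c_0(1+c_1d)^{-a}$, we prove two results.

1. Given estimates accurate to one step, all LMIs can be met within a constant factor of the minimum time (Theorem IV.3). To our knowledge, this is the first ratio for this problem that is independent of the numbers of robots and landmarks. It is also independent of the sensor's eccentricity.
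2. For the Gaussian sensor of [1], a closed-loop policy that starts with no position estimates competes with a planner that knows all positions. It loses a constant factor at any fixed expected fraction of missed thresholds (Theorem IV.4).

The main new step is a rounding procedure that preserves parallax. Moving fractional measurements onto a short tour can destroy almost all range information. We show that the loss arises only near a line through the landmark, and that it can be repaid at all scales at once by detours of linear total length.

Section II defines the problem, and Section III describes the planner. Section IV states the assumptions and theorems, which are proved in Section V. Section VI applies them to specific sensors, and Section VII lists what remains open.

## II. Problem Formulation

Fix a dimension $p\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The symbol $\operatorname{dist}$ refers to the maximum norm.

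There are $m$ static landmarks $x_i\in\mathbb R^p$ and $n$ self-localized robots with given initial positions $r_s(0)$. A *plan* of duration $T$ consists of positions satisfying $\|r_s(t)-r_s(t-1)\|\le1$ for $t=1,\dots,T$. After each step, every robot measures every landmark. A measurement of $x$ from $r$, at distance $d=\|r-x\|>0$, has information matrix

$$
Q(r,x)=f(d)\Big(I-(1-\beta)\frac{(r-x)(r-x)^\top}{d^2}\Big), \tag{1}
$$

and we set $Q(x,x)=f(0)I$. The precision is $f(d)$ across the line of sight and $\beta f(d)$ along it, where $\beta\in[0,1]$. The case $\beta=0$ is a bearing-only sensor.

The user specifies a symmetric matrix $M_i$ for each landmark and requires

$$
\sum_{s=1}^n\sum_{t=1}^T Q(r_s(t),x_i)\succeq M_i. \tag{2}
$$

The eigenvalue threshold $\tau_i$ of [1], with prior information $S_i(0)$, is the case $M_i=\tau_iI-S_i(0)$. The matrices $M_i$ may be indefinite.

Let $T^\star\ge1$ be the least duration of a plan that satisfies (2) for all $i$. This benchmark knows the true landmark positions, and its robots need not return. Our planner receives estimates $\hat x_i$. We call an estimate *accurate* if $\|\hat x_i-x_i\|\le1$.

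## III. Planning by Relaxation and Rounding

The planner works with a trial horizon $T$, a power of two. It uses positive integers $C_0,C_1,C_2$, fixed in Section V, that depend only on $p$ and the decay law.

### A. Lattice Model

Round coordinatewise to get $o_s=\lfloor r_s(0)\rfloor$ and $\xi_i=\lfloor\hat x_i\rfloor$. A *walk* is a sequence of sites of $\mathbb Z^p$ in which consecutive sites are at maximum-norm distance at most one. For a site $y$, put $v=y-\xi_i$ and $D_i(y)=1+|v|$, and define

$$
K_i(y)=C_0\,f(D_i(y))\Big(\beta I+\frac{(1+\|v\|^2)I-vv^\top}{D_i(y)^2}\Big). \tag{3}
$$

A walk *collects* the sum of $K_i(y)$ over the sites it occupies after each step. A robot executes a walk by visiting, after each lattice step to a site $y$, the $2p$ points $y\pm e_j$ a fixed number of times. By Lemma V.1 below, this takes constant time per step and, for accurate estimates, yields at least the collected information.

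The basic maneuver is the *patrol* $(c,\ell,\nu)$. From the site $c$, the robot goes to each of the sites $c\pm\ell e_j$, waits there for $\nu$ steps, and returns. This takes $2p(2\ell+\nu)$ steps and collects at least $\nu X_i(c,\ell)$, where

$$
X_i(c,\ell)=\sum_{j=1}^p\big(K_i(c+\ell e_j)+K_i(c-\ell e_j)\big).
$$

### B. Decomposition into Local Teams

Every robot first performs the patrol $(o_s,T,C_1T)$. The residual requirement is

$$
M_i'=M_i-G_i,\qquad G_i=C_1T\sum_{s=1}^nX_i(o_s,T). \tag{4}
$$

Partition $\mathbb Z^p$ into cubic *blocks* of side $T$, and assign each landmark to the block containing $\xi_i$. The *team* of a block $b$ consists of the $n_b$ robots with $\operatorname{dist}(o_s,b)\le2T$. Each robot belongs to at most $5^p$ teams.

The matrices $G_i$ are network-wide sums of local terms, like those formed by the consensus filter in [1]. Once they are known, the teams plan independently. We do not charge time for communication.

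### C. The Local Semidefinite Program

Fix a block $b$ with $n_b\ge1$, and let $i$ range over its landmarks. Let $\Omega$ be a lattice cube of side $H=8T$ containing all sites within distance $3T$ of $b$, and fix a root $o\in\Omega$. For $A\subseteq\Omega$, let $\partial A$ be the set of sites of $A$ that have a neighbor in $\Omega\setminus A$.

For $R\in\{0,1,2,4,\dots\}$, let
$$
B_i(R)=\{y\in\Omega:|y-\xi_i|<R\}.
$$
Call $R$ *admissible* for $i$ if $o\notin B_i(R)$.

The variable $\mu(y)\ge0$ represents the time spent at $y$, and we write $\mu(A)=\sum_{y\in A}\mu(y)$. The variable $w_i$ indicates whether landmark $i$ is served, and $z_{i,R}$ whether it is served by a walk that enters $B_i(R)$. With $z_{i,0}=0$ and $R$ ranging over admissible radii, we maximize $\sum_iw_i$ subject to

$$
\mu(\Omega)\le9n_bT,\qquad 0\le z_{i,R}\le w_i\le1, \tag{5a}
$$

$$
\mu(\partial A)\ge z_{i,R}\quad\text{for }R\ge1\text{ and }B_i(R)\subseteq A\subseteq\Omega\setminus\{o\}, \tag{5b}
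$$

$$
\sum_{y\in\Omega\setminus B_i(R)}\mu(y)K_i(y)\succeq(w_i-z_{i,R})M_i'. \tag{5c}
$$

At every scale, these constraints require the walk either to travel close to the landmark or to gather the information from outside the ball.

Take a feasible solution within $1/4$ of the optimal value. Landmarks with $w_i<1/2$ are *dropped*, and the others are *retained*. If none is retained, the team has nothing further to do. For a retained $i$, let $R_i\ge1$ be the least power of two that is either inadmissible or has $z_{i,R_i}\ge1/4$. Since $B_i(H)=\Omega$, we have $R_i\le H$.

### D. Rounding

Let $\omega(\ell)=\ell f(\ell)$. Up to a constant, this is the information that a patrol $(c,\ell,\ell)$ guarantees in every direction to a landmark within distance $\ell$ of $c$.

Define
$$
h(y)=\min_{i\text{ retained}}\big(R_i+|y-\xi_i|\big).
$$
The *dyadic cubes* arise from $\Omega$ by repeated bisection. A dyadic cube $P$ has side $\ell_P$, counted in sites, and a designated corner site $c_P$.

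The *cells* are the maximal dyadic cubes $W$ with $\ell_W\le\min_Wh$. They partition $\Omega$ because $h\ge1$. Let $\ell_y$ be the side of the cell containing $y$. A cell is *heavy* if $\mu(W)\ge\ell_W$, and *light* otherwise. A dyadic cube is *active* if it contains a cell.

We build a closed walk in five steps.

**R1 (skeleton).** Start with $o$ as the only terminal. Scan the retained landmarks in nondecreasing order of $R_i$, and make $\xi_i$ a terminal if its distance to every current terminal exceeds $4R_i$. Take a minimum spanning tree of the terminals in the maximum norm. Traversing each edge twice gives a closed walk $\gamma(0),\dots,\gamma(N)$ in $\Omega$, with $\gamma(0)=\gamma(N)=o$.

**R2 (waiting).** Let $\pi(y)$ be a site of $\gamma$ nearest to $y$. Wait $\lfloor\mu(\pi^{-1}(v))\rfloor+1$ steps at each site $v$ of $\gamma$.

**R3 (heavy cells).** For every heavy cell $W$, add the patrol $(c_W,\ell_W,\lceil\mu(W)\rceil)$.

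**R4 (light cells).** For every active cube $P$, set

$$
\varphi_P=\min\Big\{1,\ \ell_P^{-3}\sum_{y:\ \operatorname{dist}(y,P)\le\ell_P,\ \ell_y\le\ell_P}\mu(y)\,\ell_y^2\Big\}. \tag{6}
$$

The *class* of $P$ is $\lfloor\log_2\omega(\ell_P)\rfloor$. Let $Z_P$ be the sum of $\varphi_{P'}$ over the dyadic cubes $P'\supseteq P$ of the same class. An offset $\theta\in[0,1)$ *selects* $P$ if $(Z_P-\varphi_P,Z_P]$ meets $\theta+\mathbb Z$. Choose $\theta$ to minimize the total side length of the selected cubes, and add the patrol $(c_P,\ell_P,\ell_P)$ for each of them.

**R5 (baselines).** Let $\ell_*$ maximize $\omega$ over the powers of two in $[1,H]$. Add the following patrols.

- At the root, add $(o,\ell,\ell)$ for every power of two $\ell\le H$.
- Along the skeleton, add $(\gamma(t),\ell_*,\ell_*)$ whenever $t$ is a multiple of $\ell_*$.
- At turns, proceed as follows for each of the $2p$ signed coordinates $g(t)=\pm\gamma_j(t)$. For an integer level $q$, a *run* is a maximal time interval on which $g\ge q$, provided it does not contain time $0$. Assign each run to the first time at which $g$ attains its maximum on that run. Let $\Pi_g(t)$ count the runs, over all levels, assigned to $t$. Add $(\gamma(t),\ell,\ell)$ for every power of two $\ell\le\min\{\Pi_g(t),H\}$.

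Each patrol is joined to $\gamma$ by a shortest walk, traversed in both directions.

> **Algorithm 1: Trial with horizon $T$**
>
> 1. Schedule the patrols $(o_s,T,C_1T)$ and compute (4).
> 2. In a block with no team, drop every landmark with $M_i'\not\preceq0$.
> 3. In every other block containing landmarks, solve (5) and round by R1–R5. Repeat the resulting walk $C_2$ times, cut it into $n_b$ pieces whose lengths differ by at most one, and give one piece to each team member.
> 4. Each robot performs its initial patrol and then its pieces, returning to $o_s$ after each.

### E. Closing the Loop

When no estimates are available, the robots move to the sites $o_s$ and run stages $T=1,2,4,\dots$. Let $\delta\in(0,1)$, let $\lambda$ be as in Assumption IV.2 below, and let $A_p$ be a constant depending only on $p$.

In stage $T$, the robots first wait for
$$
N_T=\lceil A_pT\lambda^{-1}\log(2/\delta)\rceil
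$$
steps. In each block that contains some $o_s$, one such robot is designated in advance as a *representative*. It forms the average $\bar x_{i,s}$ of its $N_T$ new measurements of landmark $i$.

Landmark $i$ is *reported* if $|\bar x_{i,s}-o_s|\le5T$ for some representative $s$, and $\hat x_i$ is then any such average. The robots execute Algorithm 1 for the reported landmarks. Every stage is padded to its worst-case duration.

## IV. Main Results

### A. Assumptions

**Assumption IV.1.** The function $f:[0,\infty)\to(0,\infty)$ is nonincreasing, and:

(a) for some $\Lambda\ge1$, we have $f(2d+1)\ge f(d)/\Lambda$ for all $d\ge0$;

(b) the function $\omega(d)=df(d)$ is unimodal on $[1,\infty)$, that is, nondecreasing and then nonincreasing, with either part possibly absent.

Part (a) excludes exponential decay and a hard range limit. For statements on running time, we assume that the data are rational and that $f$ has rational values at the integers, computable in polynomial time.

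The next assumption is needed only for the closed loop.

**Assumption IV.2.** There is a known $\lambda>0$ with $\beta f(d)\ge\lambda/(1+d)$ for all $d\ge0$. Conditionally on all earlier time steps, a measurement of $x_i$ from $r$ has distribution $\mathcal N(x_i,Q(r,x_i)^{-1})$.

The robots are not told $Q(r,x_i)$.

### B. Main Theorems

**Theorem IV.3 (Constant-Factor Planning).** *Let Assumption IV.1 hold, and let all estimates be accurate. Compute Algorithm 1 for $T=1,2,4,\dots$, and return the first plan in which no landmark is dropped. This plan satisfies (2) for every landmark at its true position, and its duration is at most $C\,T^\star$, where $C$ depends only on $p$ and $\Lambda$. For fixed $p$ and $\Lambda$, the running time is polynomial in the input size and $T^\star$.*

The running time is thus pseudo-polynomial. It is polynomial in the input size and the number of waypoints of an optimal plan.

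**Theorem IV.4 (Unknown Landmark Positions).** *Let Assumptions IV.1 and IV.2 hold, and let $\delta\in(0,1)$. The policy of Section III-E uses neither initial estimates nor $T^\star$. For every placement of the landmarks, the expected number that still violate (2) at time*

$$
C\big(1+\lambda^{-1}\log(2/\delta)\big)\,T^\star
$$

*is at most $\delta m$. Here $C$ depends only on $p$ and $\Lambda$.*

Taking $\delta=\delta'/m$ makes all requirements hold with probability at least $1-\delta'$, at a factor logarithmic in $m/\delta'$. The theorem bounds the time at which the information has been gathered. It does not supply a stopping rule.

## V. Analysis of Algorithm 1

Assumption IV.1 holds throughout. We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $p$ and $\Lambda$. For matrices, the same notation refers to the semidefinite order. Iterating Assumption IV.1(a) shows that $f(d')\gtrsim f(d)$ whenever $1+d'\lesssim1+d$.

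Fix a landmark $i$ and a unit vector $u$. Let $\Delta(y)$ be the Euclidean distance from $y$ to the line $\xi_i+\mathbb Ru$. By (3),

$$
k(y):=u^\top K_i(y)u=C_0f(D_i(y))\Big(\beta+\frac{1+\Delta(y)^2}{D_i(y)^2}\Big). \tag{7}
$$

Consequently, for any number $D\ge1$,

$$
D_i(y)\lesssim D\quad\Longrightarrow\quad k(y)\gtrsim f(D)\Big(\beta+\frac{1+\Delta(y)^2}{D^2}\Big). \tag{8}
$$

### A. Preliminary Results

The next five lemmas are proved in the appendices.

**Lemma V.1 (Lattice Model).** *The constant $C_0$ can be chosen so that, whenever $\hat x_i$ is accurate,*
$$
Q(r,x_i)\preceq K_i(\lfloor r\rfloor)\quad\text{and}\quad K_i(y)\lesssim\sum_{j,\pm}Q(y\pm e_j,x_i)
$$
*for all $r\in\mathbb R^p$ and $y\in\mathbb Z^p$.*

**Lemma V.2 (Patrols).** *Let $\ell\ge1$.*

*(a) If $|y-c|\le\ell\le3D_i(y)$, then $K_i(y)\preceq C_1X_i(c,\ell)$ for a suitable constant $C_1$.*

*(b) If $|c-\xi_i|\lesssim\ell$, then $X_i(c,\ell)\gtrsim f(\ell)I$.*

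**Lemma V.3 (Skeleton).** *The skeleton has length $N\le32\mu(\Omega)$. Every $y\in\Omega$ satisfies*

$$
\ell_y\le h(y)\le4\ell_y,\qquad\operatorname{dist}(y,\gamma)\le16\ell_y. \tag{9}
$$

**Lemma V.4 (Selection).** *The cubes selected in R4 have total side length $\lesssim\mu(\Omega)$. For every retained $i$, with $P$ ranging over the active cubes that contain $\xi_i$,*

$$
\sum_P\varphi_P\,\omega(\ell_P)\le2\sum_{P\text{ selected}}\omega(\ell_P)+4\max_P\omega(\ell_P). \tag{10}
$$

The last term in (10) is a rounding error. The following lemma repays it for all landmarks at once.

**Lemma V.5 (Baselines).** *The patrols of R5 take $\lesssim N+H$ steps. If $i$ is retained and $L\le H$ is a power of two with $\operatorname{dist}(\xi_i,\gamma)\le16L$, then R1, R2, and R5 together collect $\gtrsim\omega(L)I$ for landmark $i$.*

### B. Rounding Preserves Information in Every Direction

For a retained landmark, define

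$$
Y_i=\{y\in\Omega:2D_i(y)\ge R_i\},\qquad F_i=\sum_{y\in Y_i}\mu(y)K_i(y).
$$

Let $R$ be the radius that precedes $R_i$ in the list $0,1,2,4,\dots$. It is admissible, and it satisfies $w_i-z_{i,R}>1/4$ and $\Omega\setminus B_i(R)\subseteq Y_i$. Since $F_i\succeq0$, constraint (5c) gives

$$
4F_i\succeq\frac{F_i}{w_i-z_{i,R}}\succeq M_i'. \tag{11}
$$

**Proposition V.6 (Rounding).** *The closed walk built by R1–R5 has length $\lesssim\mu(\Omega)+H$ and stays within distance $H$ of $\Omega$. For every retained $i$, it collects a matrix $J_i\gtrsim F_i$.*

*Proof.* An active cube $P$ is a union of cells, so (9) gives $\operatorname{dist}(c_P,\gamma)\le16\ell_P$. Each patrol of R3 therefore costs $\lesssim\mu(W)$, and each patrol of R4 costs $\lesssim\ell_P$, including the connection to $\gamma$. Step R2 costs at most $\mu(\Omega)+N+1$. The length bound now follows from Lemmas V.3–V.5. Every patrol has its center in $\Omega$ and radius at most $H$.

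Fix a retained $i$ and a unit vector $u$, and write $J=u^\top J_iu$. We must show that $\sum_{y\in Y_i}\mu(y)k(y)\lesssim J$. For $y\in Y_i$, we have

$$
\ell_y\le R_i+|y-\xi_i|\le3D_i(y),\qquad \ell_{\xi_i}\le R_i\le2D_i(y). \tag{12}
$$

*Heavy cells.* If $y\in Y_i$ lies in a heavy cell $W$, then (12) and Lemma V.2(a) give $K_i(y)\preceq C_1X_i(c_W,\ell_W)$. By R3, these sites contribute $\lesssim J$ in total.

*Moving light cells to the skeleton.* By (9) and (12), $D_i(\pi(y))\le49D_i(y)$ for $y\in Y_i$. Thus (8) applies to $\pi(y)$ with $D=D_i(y)$. Moreover, $\|y-\pi(y)\|\le16\sqrt p\,\ell_y$.

Call $y$ *aligned* if $\Delta(y)\le32\sqrt p\,\ell_y$. If $y$ is not aligned, then $\Delta(\pi(y))\ge\Delta(y)/2$, and hence $k(y)\lesssim k(\pi(y))$. If $y$ is aligned, the term of (7) containing $\beta$ is still $\lesssim k(\pi(y))$, and $1+\Delta(y)^2\lesssim\ell_y^2$. Therefore

$$
k(y)\lesssim k(\pi(y))+f(D_i(y))\frac{\ell_y^2}{D_i(y)^2}.
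$$

Step R2 ensures that $\sum_y\mu(y)k(\pi(y))\le J$. It remains to bound

$$
E=\sum_{y\in Y'}\mu(y)f(D_i(y))\frac{\ell_y^2}{D_i(y)^2},
$$

where $Y'$ is the set of aligned sites of $Y_i$ in light cells.

*The lost parallax.* For $y\in Y'$, let $L(y)$ be the smaller of $H$ and the least power of two that is at least $4D_i(y)$. Since $D_i(y)$ and all cell sides are at most $H$, (12) implies

$$
D_i(y)\le L(y)\le8D_i(y),\qquad L(y)\ge\ell_y,\qquad L(y)\ge\ell_{\xi_i}.
$$

Fix a value $L$ that occurs, and let $P$ be the dyadic cube of side $L$ containing $\xi_i$. It is active because $L\ge\ell_{\xi_i}$. Put
$$
\Sigma_L=\sum_{y\in Y':\,L(y)=L}\mu(y)\ell_y^2.
$$
Every term of $\Sigma_L$ occurs in the sum in (6).

We bound $\Sigma_L$ in a second way. A cell of side $\ell\le L$ that contributes to it lies within distance $\lesssim\ell$ of a fixed segment of the line $\xi_i+\mathbb Ru$, of length $\lesssim L$. By disjointness, there are $\lesssim L/\ell$ such cells. Each is light and so has mass less than $\ell$. Summing over powers of two gives

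$$
\Sigma_L\lesssim\sum_{\ell\le L}\frac L\ell\cdot\ell\cdot\ell^2\lesssim L^3.
$$

The two bounds together yield $\Sigma_L\lesssim L^3\varphi_P$. The sites with $L(y)=L$ thus contribute $\lesssim f(L)L^{-2}\Sigma_L\lesssim\varphi_P\,\omega(L)$ to $E$. Summing over $L$ and applying Lemma V.4,

$$
E\lesssim\sum_{P\ni\xi_i\text{ selected}}\omega(\ell_P)+\max_{P\ni\xi_i\text{ active}}\omega(\ell_P).
$$

The first term is $\lesssim J$ by R4 and Lemma V.2(b). For an active $P\ni\xi_i$, (9) gives $\operatorname{dist}(\xi_i,\gamma)\le16\ell_P$, so the second term is $\lesssim J$ by Lemma V.5. Neither the walk nor the constants depend on $u$, and hence $F_i\lesssim J_i$. ∎

We choose $C_2$ so that $C_2J_i\succeq4F_i$.

### C. Proof of Theorem IV.3

We first analyze one trial, allowing some estimates to be arbitrarily wrong.

**Proposition V.7 (One Trial).** *Run Algorithm 1 with horizon $T$ on any subset of the landmarks, and suppose that $\kappa$ of the estimates are inaccurate.*

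*(a) The plan has duration $\lesssim T$.*

*(b) Every landmark that has an accurate estimate and is not dropped satisfies (2).*

*(c) If $T\ge T^\star$, at most $2\kappa$ landmarks are dropped.*

*Proof.* (a) By Proposition V.6 and (5a), the repeated walk of a block has length $\lesssim n_bT$. Each piece has length $\lesssim T$ and lies within distance $\lesssim T$ of every team member. A robot receives at most $5^p$ pieces, and its initial patrol takes $\lesssim T$ steps.

(b) The initial patrols collect at least $G_i$. If the block has no team, then $M_i'\preceq0$. Otherwise, the team collects at least $C_2J_i\succeq M_i'$, by (11). In both cases the total dominates $M_i$, and Lemma V.1 transfers this to (2).

(c) Round the positions of an optimal plan down to the lattice. This gives walks of at most $T$ steps from the sites $o_s$. By Lemma V.1, they collect at least $M_i$ for every accurate $i$.

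Let $\xi_i$ lie in block $b$, and let robot $s$ be outside the team of $b$. Every site $y$ of its walk satisfies $|y-o_s|\le T\le D_i(y)$. By Lemma V.2(a),

$$
\text{the walk of robot }s\text{ collects at most }C_1T\,X_i(o_s,T). \tag{13}
$$

The walks of the team therefore collect at least $M_i'$ for every accurate landmark of $b$. In particular, no accurate landmark is dropped when the team is empty.

If the team is nonempty, start at $o$ and concatenate its walks, connecting them inside $\Omega$. This takes at most $n_b(8T+T)$ steps. Let $\mu(y)$ count the steps that end at $y$. For an accurate $i$, set $w_i=1$, and let $z_{i,R}$ be $1$ if the walk enters $B_i(R)$ and $0$ otherwise. For an inaccurate $i$, set $w_i=z_{i,R}=0$.

A walk that enters a set $A\not\ni o$ first does so at a site of $\partial A$, which proves (5b). If $w_i-z_{i,R}=1$, then the whole walk lies outside $B_i(R)$ and (5c) holds. Otherwise the right side of (5c) is zero. This solution is therefore feasible.

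Let $\kappa_b$ be the number of inaccurate estimates in $b$. The computed solution has $\sum_i(1-w_i)\le\kappa_b+1/4$. Each dropped landmark contributes more than $1/2$ to this sum, so at most $2\kappa_b$ are dropped. Summing over blocks proves (c). ∎

In Theorem IV.3, $\kappa=0$. By (c), the search ends at some $T<2T^\star$. Parts (a) and (b) then give the duration bound and feasibility.

For the running time, there are at most $m$ programs per trial, each with $(8T)^p$ sites. Constraints (5b) can be separated by a minimum vertex cut, and (5c) by a semidefiniteness test. The feasible set is bounded.

It also contains a known ball whose radius has polynomial bit length. To see this, take $\mu\equiv1/(2H^p)$, $w_i=2\eta$, and $z_{i,R}=\eta$ for $R\ge1$. The site $o$ contributes at least $f(H)H^{-p-2}I/2$ to every left side of (5c), and every boundary in (5b) is nonempty. All constraints thus have slack for a suitable $\eta>0$ of polynomial bit length.

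For such a convex set, the ellipsoid method finds a feasible point within a prescribed additive error of a linear optimum in polynomial time [23]. In R4, the selection changes only at the fractional parts of the interval endpoints, so polynomially many offsets suffice. The remaining steps are explicit. ∎

### D. Proof of Theorem IV.4

Consider the first stage with $T\ge T^\star$, so that $T<2T^\star$. A stage with horizon $T'$ lasts $\lesssim(1+\lambda^{-1}\log(2/\delta))T'$. Summing the geometric series shows that our stage ends within the stated time.

Call landmark $i$ *near* if $|\lfloor x_i\rfloor-o_s|\le2T$ for some robot $s$. A landmark that is not near is served by the initial patrols alone, whether or not it is reported. Indeed, define $K_i$ using $\hat x_i=x_i$. Then (13) holds for every robot, so $G_i\succeq M_i$, and the initial patrols do not depend on the estimates.

Call $i$ *misreported* if it is reported with an inaccurate estimate, or if it is near and not reported. By Proposition V.7, at most three times as many landmarks violate (2) at the end of the stage as are misreported. It suffices to show that each landmark is misreported with probability at most $\delta/3$.

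If $i$ is near, some representative has $|x_i-o_s|\le4T$. That representative reports $i$ unless its error exceeds $1$. Any representative that reports $i$ has error at least $|x_i-o_s|-5T$. Hence a misreport implies that some representative satisfies

$$
\|\bar x_{i,s}-x_i\|\ge\max\{1,\ |x_i-o_s|-5T\}. \tag{14}
$$

For each integer $j\ge0$, at most $(2j+3)^p$ representatives have $jT\le|x_i-o_s|<(j+1)T$. For each of them, the right side of (14) is at least $(j+1)/7$. By Assumption IV.2, its error is a centered Gaussian with covariance at most $v_jI$, where

$$
\frac{1+\|x_i-o_s\|}{\lambda N_T}\le v_j:=\frac{2\sqrt p\,(j+1)}{A_p\log(2/\delta)}.
$$

A union bound over coordinates shows that such a vector has norm at least $t$ with probability at most $2p\exp(-t^2/(2pv_j))$. The probability of a misreport is therefore at most

$$
\sum_{j\ge0}2p\,(2j+3)^p\,(\delta/2)^{A_p(j+1)/(196p^{3/2})}.
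$$

Since $\delta/2\le1/2$, this is at most $\delta/3$ when $A_p$ is large enough in terms of $p$. ∎

## VI. Sensor Models

Consider $f(d)=c_0(1+c_1d)^{-a}$ with $c_0,c_1>0$ and $a\ge0$. Assumption IV.1(a) holds with $\Lambda=\max\{2,1+c_1\}^a$. The derivative of $df(d)$ has the sign of $1+(1-a)c_1d$, so (b) holds as well. Theorem IV.3 thus applies for every $\beta\in[0,1]$. The choice $a=2$, $\beta=0$ gives the Fisher information of a bearing sensor with constant angular noise, regularized at short range.

The planar sensor of [1] has precision $c_0/(1+c_1d)$ along the line of sight and $\rho$ times as much across it. In our notation,

$$
f(d)=\frac{\rho c_0}{1+c_1d},\qquad\beta=\frac1\rho,\qquad\Lambda=\max\{2,1+c_1\},\qquad\lambda=\frac{c_0}{\max\{1,c_1\}}.
$$

Both theorems apply, and neither ratio depends on $\rho$. The simulation parameters of [1] give $\Lambda=11$ and $\lambda=1/20$. We report no simulations. The constants produced by our proofs are large and grow at least exponentially with $p$.

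## VII. Conclusion

For power-law sensors in obstacle-free space of fixed dimension, and with estimates accurate to one step, a robot team can meet individual matrix thresholds within a constant factor of the minimum time. The factor is independent of the numbers of robots and landmarks and of the eccentricity of the sensor. For the Gaussian sensor of [1], starting without estimates costs only a further constant, provided a fixed expected fraction of the thresholds may be missed.

Our closed-loop theorem does not cover bearing-only sensors or decay faster than inverse distance. Extending it to these sensors remains open, as do the treatment of obstacles and a running time polynomial in $\log T^\star$.

## Appendix A: Proofs of Lemmas V.1 and V.2

The function $\Delta^2$ is the squared norm of an orthogonal projection of $y-\xi_i$, of rank $p-1$. Hence

$$
\sum_{j,\pm}\Delta(c\pm\ell e_j)^2=2p\,\Delta(c)^2+2(p-1)\ell^2. \tag{15}
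$$

*Proof of Lemma V.1.* Formula (7) makes sense for real arguments. Both $D_i$ and $\Delta$ are Lipschitz functions of $y-\xi_i$. Moving $y$ or $\xi_i$ by a bounded distance therefore changes $D_i$, $f(D_i)$, and $1+\Delta^2$ by bounded factors. Since $\|\xi_i-x_i\|\le1+\sqrt p$, we may replace $\xi_i$ by $x_i$ and $\lfloor r\rfloor$ by $r$.

For $d=\|r-x_i\|>0$, equation (1) gives

$$
u^\top Q(r,x_i)u=f(d)\Big(\beta+(1-\beta)\frac{\Delta(r)^2}{d^2}\Big). \tag{16}
$$

Since $\Delta\le d$ and $D_i\le1+d$, we have $f(d)\lesssim f(D_i)$ and
$$
\frac{\Delta^2}{d^2}\le\frac{1+\Delta^2}{1+d^2}\le\frac{2(1+\Delta^2)}{D_i^2}.
$$
This proves the first claim for $d>0$. For $d=0$, it follows from $f(0)\le\Lambda f(1)$.

The bracket in (16) is at least $\max\{\beta,\Delta^2/d^2\}$. Each point $r=y\pm e_j$ has $d\le\sqrt p\,D_i(y)$. Hence
$$
u^\top Q(r,x_i)u\gtrsim f(D_i(y))\Big(\beta+\frac{\Delta(r)^2}{D_i(y)^2}\Big),
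$$
and this also holds if $d=0$. Summing over the $2p$ points and using (15) with $\ell=1$ proves the second claim. ∎

*Proof of Lemma V.2.* Suppose all sites $c\pm\ell e_j$ have $D_i\lesssim D$. By (8) and (15),

$$
u^\top X_i(c,\ell)u\gtrsim f(D)\Big(\beta+\frac{1+\Delta(c)^2+\ell^2}{D^2}\Big).
$$

For (a), these sites have $D_i\le7D_i(y)$. Take $D=D_i(y)$, and compare with (7) using $\Delta(y)\le\Delta(c)+\sqrt p\,\ell$. For (b), take $D=\ell$. ∎

## Appendix B: Proofs of Lemmas V.3–V.5

*Proof of Lemma V.3.* By the order of the scan, a terminal $\xi_j$ added in R1 is at distance greater than $4R_j$ from every other terminal, including $o$. In particular, $R_j$ is admissible, so $z_{j,R_j}\ge1/4$.

For an integer $t\ge0$, let $c(t)$ be the number of components of the graph that joins terminals at distance at most $t$. The minimum spanning tree has $c(t)-1$ edges longer than $t$. Its length is therefore
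$$
\sum_{t\ge0}(c(t)-1)\le2\sum_{q\ge0}(c(2q)-1).
$$
The last sum counts the pairs $(q,\mathcal C)$ in which $\mathcal C$ is a component at threshold $2q$ that does not contain $o$.

Call a pair *good* if $q\ge R_j$ for some $\xi_j\in\mathcal C$. Any other pair has $\mathcal C=\{\xi_j\}$ and $q<R_j$. For each $j$ there are $R_j$ such pairs, while the pairs $(q,\{\xi_j\})$ with $R_j\le q\le2R_j$ are good. So at least half of all pairs are good.

For a good pair, the set $A=\{y\in\Omega:\operatorname{dist}(y,\mathcal C)\le q\}$ contains some $B_j(R_j)$ and excludes $o$. Thus $\mu(\partial A)\ge1/4$ by (5b). A site of $\partial A$ is at distance exactly $q$ from $\mathcal C$ and more than $q$ from all other terminals. The site therefore determines the pair, and these boundaries are disjoint. There are at most $4\mu(\Omega)$ good pairs. The tree has length at most $16\mu(\Omega)$, and $N\le32\mu(\Omega)$.

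The bound $\ell_y\le h(y)$ holds by definition. If the cell of $y$ is $\Omega$, then $h(y)\le2H$. Otherwise its parent contains a site where $h<2\ell_y$, and $h(y)\le4\ell_y$ because $h$ is 1-Lipschitz. Finally, every retained $\xi_i$ is within $4R_i$ of a terminal. Taking the index that attains $h(y)$ gives $\operatorname{dist}(y,\gamma)\le4h(y)\le16\ell_y$. ∎

*Proof of Lemma V.4.* A uniformly random offset selects $P$ with probability $\varphi_P$. The best offset therefore has total side length at most $\sum_P\varphi_P\ell_P$. A site is within distance $L$ of at most $3^p$ dyadic cubes of side $L$. By (6), with $L$ ranging over powers of two,

$$
\sum_P\varphi_P\ell_P\le3^p\sum_y\mu(y)\sum_{L\ge\ell_y}\frac{\ell_y^2}{L^2}\le\frac43\,3^p\mu(\Omega).
$$

The active cubes containing $\xi_i$ form a chain that starts at $\Omega$. Fix a class $q$ occurring in this chain, and let $Z$ be the sum of $\varphi_P$ over the chain's cubes of that class. Their intervals $(Z_P-\varphi_P,Z_P]$ partition $(0,Z]$, and each contains at most one point of $\theta+\mathbb Z$. At least $Z-1$ of these cubes are thus selected.

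Since $2^q\le\omega(\ell_P)<2^{q+1}$ on the class, its contribution to the left side of (10) is at most
$$
2^{q+1}Z\le2\sum_{P\text{ selected, of class }q}\omega(\ell_P)+2^{q+1}.
$$
The terms $2^{q+1}$ over distinct classes sum to at most $4\max_P\omega(\ell_P)$. ∎

*Proof of Lemma V.5.* A patrol $(c,\ell,\ell)$ takes $6p\ell$ steps. The patrols at the root take $\lesssim H$ steps, and the periodic ones take $\lesssim N+\ell_*$.

Each $g$ is integer-valued and changes by at most one per step. A run at level $q$ begins with a step from $q-1$ to $q$, and this step determines the run. Hence $\sum_t\Pi_g(t)\le N$. The turn patrols at time $t$ take $\lesssim\Pi_g(t)$ steps, by a geometric sum. This proves the time bound.

For the information bound, fix a unit vector $u$. Let $t_0$ minimize $\|\gamma(t)-\xi_i\|$, and let $d$ be the minimum. Then $d\le16\sqrt p\,L$ and $d\le\sqrt p\,H$.

If $d\le\sqrt p\,\ell_*$, some periodic patrol is centered within $(1+\sqrt p)\ell_*$ of $\xi_i$. By Lemma V.2(b), it collects $\gtrsim\omega(\ell_*)I\succeq\omega(L)I$.

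Assume now that $d>\sqrt p\,\ell_*$, and let $\ell$ be the largest power of two not exceeding $d/\sqrt p$. Then
$$
\ell_*\le\ell\le\min\{H,16L\},\qquad d<2\sqrt p\,\ell.
$$
If $\ell\le L$, unimodality gives $\omega(\ell)\ge\omega(L)$. If $L<\ell\le16L$, Assumption IV.1(a) gives $\omega(\ell)\gtrsim\omega(L)$. It therefore suffices to collect $\gtrsim\omega(\ell)$ in direction $u$.

Put $B=4\sqrt p$. If $\|o-\xi_i\|<Bd$, the patrol $(o,\ell,\ell)$ suffices by Lemma V.2(b). Otherwise, let $t_1$ be the last time before $t_0$, and $t_2$ the first time after $t_0$, at which $\|\gamma(t)-\xi_i\|\ge Bd$. Both exist because $\gamma(0)=\gamma(N)=o$.

Each step has Euclidean length at most $\sqrt p<d$. Thus $t_2-t_1\ge2(B-1)d/\sqrt p$, and
$$
d\le\|\gamma(t)-\xi_i\|\le(B+1)d\qquad\text{for }t\in[t_1,t_2].
$$

*Case 1: the skeleton leaves the line.* Suppose $\Delta(\gamma(t))\ge d/4$ for some $t\in[t_1,t_2]$. Then $\Delta\ge d/8$ at all times within $d/(8\sqrt p)$ of $t$. At least $d/(8\sqrt p)\ge\ell/8$ of these times lie in $[t_1,t_2]$. Each has its own measurement, with the wait in R2 accounting for time $0$. By (8), each yields $k\gtrsim f(\ell)$. The total is $\gtrsim\omega(\ell)$.

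*Case 2: the skeleton stays near the line.* Suppose $\Delta(\gamma(t))<d/4$ throughout $[t_1,t_2]$. We show that the skeleton must turn around.

The coordinate $\sigma(t)=u^\top(\gamma(t)-\xi_i)$ has absolute value at least $3d/4$ on this interval and changes by less than $d$ per step. Its sign is therefore constant, and we may assume it is positive by replacing $u$ with $-u$. Then $\sigma(t_0)\le d$, while $\sigma(t_1),\sigma(t_2)\ge(B-1/4)d$.

Choose $j$ with $|u_j|\ge1/\sqrt p$, and let $g=-\operatorname{sgn}(u_j)\gamma_j$. The $j$-th coordinate of $\gamma(t)-\xi_i$ differs from $\sigma(t)u_j$ by less than $d/4$. Consequently,

$$
g(t_0)-\max\{g(t_1),g(t_2)\}\ge\frac{(B-5/4)d}{\sqrt p}-\frac d2\ge2d\ge\ell.
$$

Let $t^*$ be the first maximizer of $g$ on $[t_1,t_2]$. For every integer $q$ with $\max\{g(t_1),g(t_2)\}<q\le g(t^*)$, the run at level $q$ containing $t^*$ lies strictly between $t_1$ and $t_2$ and is assigned to $t^*$. Hence $\Pi_g(t^*)\ge\ell$, and R5 includes the patrol $(\gamma(t^*),\ell,\ell)$. Its center is within $Bd\lesssim\ell$ of $\xi_i$, so it collects $\gtrsim\omega(\ell)I$ by Lemma V.2(b). ∎

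## References

[1] C. Freundlich, S. Lee, and M. M. Zavlanos, "Distributed active state estimation with user-specified accuracy," *IEEE Trans. Autom. Control*, 2018. arXiv:1706.01576.

[2] S. T. Jawaid and S. L. Smith, "Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems," *Automatica*, 2015.

[3] A. Singh, A. Krause, C. Guestrin, and W. J. Kaiser, "Efficient informative sensing using multiple robots," *J. Artif. Intell. Res.*, 2009.

[4] F. Navidi, P. Kambadur, and V. Nagarajan, "Adaptive submodular ranking and routing," *Oper. Res.*, 2020. arXiv:1606.01530.

[5] R. Tan, R. Ghuge, and V. Nagarajan, "Informative path planning with limited adaptivity," arXiv:2311.12698, 2023.

[6] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *Proc. STOC*, 2003.

[7] Y. Kantaros, B. Schlotfeldt, N. Atanasov, and G. J. Pappas, "Asymptotically optimal planning for non-myopic multi-robot information gathering," in *Proc. Robotics: Science and Systems*, 2019.

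[8] J. Ott, M. J. Kochenderfer, and S. Boyd, "Approximate sequential optimization for informative path planning," arXiv:2402.08841, 2024.

[9] J. Vander Hook, P. Tokekar, and V. Isler, "Algorithms for cooperative active localization of static targets with mobile bearing sensors under communication constraints," *IEEE Trans. Robot.*, 2015.

[10] H. Bayram, J. Vander Hook, and V. Isler, "Gathering bearing data for target localization," *IEEE Robot. Autom. Lett.*, 2016.

[11] O. Tekdas and V. Isler, "Sensor placement for triangulation-based localization," *IEEE Trans. Autom. Sci. Eng.*, 2010.

[12] V. Suryan and P. Tokekar, "Learning a spatial field in minimum time with a team of robots," *IEEE Trans. Robot.*, 2020.

[13] A. Dumitrescu and C. D. Tóth, "Constant-factor approximation for TSP with disks," in *A Journey Through Discrete Mathematics*. Springer, 2017.

[14] S. Joshi and S. Boyd, "Sensor selection via convex optimization," *IEEE Trans. Signal Process.*, 2009.

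[15] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[16] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.

[17] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener, "Provisioning a virtual private network: A network design problem for multicommodity flow," in *Proc. STOC*, 2001.

[18] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[20] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[21] G. N. Frederickson, M. S. Hecht, and C. E. Kim, "Approximation algorithms for some routing problems," *SIAM J. Comput.*, 1978.

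[22] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, 1990.

[23] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
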